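# Learning in Extensive-Form Games: What the Strategic Form Determines

Claude

*Autonomous unpublished manuscript*

Players repeat an extensive-form game, see only the path of play, and respond to the frequencies observed at each information set. We ask what can be predicted if the strategic form is known, up to duplicate strategies and arbitrarily small changes in expected payoffs, but the tree is not. For generic finite games we give an exact answer. With two players, a distribution of play can be approximately sustained in some such tree, with every information set reached a positive fraction of the time, if and only if it is supported on rationalizable profiles. It can be made the approximate outcome of fictitious play almost surely, from all initial weights, if and only if it is supported on a minimal curb set and that set is unique. With more players, each profile must also be a best reply to a common conjecture on the set in question. *Journal of Economic Literature* Classification Numbers: C72, D83.

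## 1. INTRODUCTION

Fudenberg and Kreps (1995) carried fictitious play over to extensive-form games in which only the path of play is observed. They showed that its stable points are the self-confirming equilibria. They also noted that this conflicts with the invariance principle of Kohlberg and Mertens (1986), since trees with the same strategic form can leave different information sets unreached.

Their results suggest that the conflict is mild. With two players, self-confirming outcomes are Nash outcomes. With any number of players, the two concepts agree when every information set is reached. One might conclude that the tree matters only when data are missing. But these results concern behavior that converges, and they leave open what the strategic form implies about long-run play in general.

This paper settles that question for generic games. Fix a strategic-form game $G$, and consider the trees whose strategic form is $G$, apart from duplicate strategies and arbitrarily small changes in expected payoffs. Require that every information set be reached a positive fraction of the time. For two players, the results are as follows.

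First, the only restriction on long-run play common to these trees is rationalizability. For any distribution over rationalizable profiles, there is a tree in which *every* learning model satisfying the assumptions of Fudenberg and Kreps is likely, after a suitable history, to keep average play near that distribution forever.

Second, if $G$ has a unique minimal curb set, initial conditions can be made irrelevant. For any distribution on that set, there is a tree in which fictitious play ends up near it with probability one, whatever the initial weights. No other distribution has this property. So a tree can make one player lose almost every round of matching pennies, and a tree can bring average play in Shapley's game close to equilibrium.[1]

The reason is that the frequency at an information set is an average over the dates on which that set was reached. Suppose a player first picks a box and then, inside the box, picks a strategy of $G$. Suppose the inside of one box was observed mainly while he favored strategy $r$. If he is now often seen picking that box, in plays that end before his second move, his opponents will predict $r$, whatever he currently intends. We organize this selection effect with a clock, which the players themselves generate in a side game with negligible stakes.[2]

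Sections 2 and 3 give definitions, and Section 4 states the results. Section 5 proves necessity. Sections 6 and 7 construct the clock and the tree, and Section 8 proves sufficiency. Section 9 discusses limitations.

[1] The closest earlier work on invariance is Section 9.1 of Fudenberg and Kreps (1995) and Clark, Fudenberg, and He (2022). The latter show by example that the steady states of patient learning depend on the tree. Both rely on information sets that are rarely or never reached. Heinrich, Lanctot, and Silver (2015) give an extensive-form fictitious play that reproduces the strategic-form process, but it averages whole strategies rather than observed actions. Our first result resembles the theorem of Weinstein and Yildiz (2007), who obtain rationalizability by perturbing belief hierarchies. Zhang et al. (2023) steer no-regret learners to equilibria through a mediator's changing payments. Here the stage game never changes, and the target need not be an equilibrium.

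[2] The clock is a relative of Jordan's (1993) matching-pennies cycle. For such cycles see Glass and Pasternack (1978) and Gaunersdorfer and Hofbauer (1995). The proof that it starts by itself borrows the annihilating tokens of Herman (1990). Its continuous approximation is in the style of Benaïm, Hofbauer, and Sorin (2005). We prove the facts we need about it.

## 2. PRELIMINARIES

The stage game $\Gamma$ is a finite game of perfect recall with $I\ge2$ players. Nature moves once, at the start, with known probabilities. A pure strategy $s^i$ of $\Gamma$ is called a *plan*, and $U^i$ denotes expected payoff. A choice is *$\theta$-optimal*, or a *$\theta$-best reply*, if it comes within $\theta$ of the maximal payoff.

The game is played at dates $t=1,2,\dots$, and the terminal node $z_t$ is publicly observed. Let $\kappa_t(h)$ count the visits to information set $h$ before date $t$, and let $\kappa_t(h,d)$ count those on which action $d$ was taken. The *empirical profile* is $\tilde\pi_t(h,d)=\kappa_t(h,d)/\kappa_t(h)$, taken to be uniform at unvisited sets. Call $h$ *frequent* along a history if $\liminf_t\kappa_t(h)/t>0$.

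DEFINITION (Fudenberg and Kreps). A learning model assigns beliefs and behavior to every finite history. It is *conforming* if the following hold.

(1) Along every infinite history, each player's belief about behavior at each frequent information set $h$ of an opponent concentrates around $\tilde\pi_t(h,\cdot)$.

(2) At date $t$ each player has a nonexperimental behavior strategy that is $\varepsilon_t$-optimal, ex ante, against his beliefs. At each information set he either follows it or experiments with an action taken at most $\eta_t$ times so far. Here $\varepsilon_t\to0$, $\eta_t$ is nondecreasing, and $\eta_t/t\to0$.

We represent play by letting each player draw a plan $s^i_t$ from his nonexperimental strategy. The plan is carried out unless an experiment intervenes. By date $t$ each action has served as an experiment at most $\eta_t+1$ times, so experiments intervene on $o(t)$ dates, uniformly over histories.

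The leading conforming model is *fictitious play*. Each player adds fixed positive initial weights to his opponents' action counts and normalizes at each information set. He then chooses an exact best reply to this forecast. Weights may differ across players, and ties may be broken by any behavior rule. This is myopic Bayesian learning with independent Dirichlet priors.

## 3. COPIES, RATIONALIZABILITY, AND CURB SETS

Let $G$ have finite strategy sets $A^i$, each with at least two elements, and payoffs $u^i$ on $A=\prod_iA^i$.

DEFINITION. An *$\varepsilon$-copy* of $G$ is a stage game together with maps $f^i$ from $i$'s plans onto $A^i$ such that $|U^i(s)-u^i(f(s))|\le\varepsilon$ for all $i$ and $s$. We call $f^i(s^i)$ the *label* of $s^i$.

Let $\nu_t$ be the empirical distribution of $f(s_1),\dots,f(s_t)$. Let $\tilde\sigma^i_t$ be the distribution of the label of a plan drawn from $\tilde\pi^i_t$. Thus $\nu_t$ describes what the players have chosen, and $\tilde\sigma_t$ describes what the data suggest. Distances $\|\cdot\|$ between distributions are in total variation.

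DEFINITION. Play *$\varepsilon$-realizes* $\nu\in\Delta(A)$ if every information set is frequent and $\limsup_t\|\nu_t-\nu\|\le\varepsilon$.

For a nonempty product set $E=\prod_iE^i\subseteq A$, put $\Sigma(E)=\prod_i\Delta(E^i)$ and

$$P(E)=\{a\in A:\ \text{for some }\sigma\in\Sigma(E),\ \text{each }a^i\text{ is a best reply to }\sigma^{-i}\}.$$

Let $\beta(E)$ be the product of the projections of $P(E)$. With two players, $P(E)=\beta(E)$.

The sets $R_0=A$ and $R_{n+1}=\beta(R_n)$ decrease to the *rationalizable* set $R=\beta(R)$ of Bernheim (1984) and Pearce (1984). A set $E$ is *curb* if $\beta(E)\subseteq E$ (Basu and Weibull, 1991). A nonempty intersection of curb sets is curb. If there is a unique minimal curb set $M$, then it lies in every curb set, and $\beta(M)=M$.

DEFINITION. The game $G$ is *regular* if the following hold.

(G1) Whenever $a\in P(E)$, there is $\sigma\in\Sigma(E)$ at which every $a^i$ is the unique best reply.

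(G2) For each $i$, the vectors $w(r)=(u^j(r,a^{-i}))_{j,\,a^{-i}}$, $r\in A^i$, satisfy $w(r_1)+w(r_2)=w(r_3)+w(r_4)$ only if $\{r_1,r_2\}=\{r_3,r_4\}$ as multisets.

Regular games include an open set of full measure. Condition (G2) excludes finitely many proper subspaces. For (G1), fix $E$ and $a$ and consider

$$\max_{\sigma\in\Sigma(E)}\ \min_{i,\ r\ne a^i}\ [u^i(a^i,\sigma^{-i})-u^i(r,\sigma^{-i})].$$

The condition fails only if this continuous function of payoffs vanishes. Adding a constant to every $u^i(a^i,\cdot)$ adds the same constant to the function, so its zero set is closed and null.

## 4. BASIC RESULTS

PROPOSITION 4.1. *For a regular game $G$ and $\nu\in\Delta(A)$, the following are equivalent.*

(a) *$\nu$ is supported on $P(R)$.*

(b) *For every $\varepsilon>0$ there is an $\varepsilon$-copy with this property: in every conforming model, every finite history has an extension after which play $\varepsilon$-realizes $\nu$ with probability at least $1-\varepsilon$.*

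(c) *For every $\varepsilon>0$ there are an $\varepsilon$-copy and a conforming model in which play $\varepsilon$-realizes $\nu$ with positive probability.*

PROPOSITION 4.2. *For a regular game $G$ and $\nu\in\Delta(A)$, the following are equivalent.*

(a) *$G$ has a unique minimal curb set $M$, and $\nu$ is supported on $P(M)$.*

(b) *For every $\varepsilon>0$ there is an $\varepsilon$-copy in which fictitious play, for all initial weights and tie-breaking rules, $\varepsilon$-realizes $\nu$ with probability one.*

With two players, $P(R)=R$ and $P(M)=M$. The next result shows that the target can be selected by the tree alone, with the payoff perturbation held fixed.

PROPOSITION 4.3. *Fix a regular $G$ and $\varepsilon>0$. The copies in parts (b) above can be chosen, for all the admissible $\nu$, to have exactly the same reduced strategic form. In it a plan is a pair $(a^i,o^i)$ and*

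$$U^i=u^i(a)+\delta v^i(o),$$

*where $v$ is a fixed side game and $\delta>0$ can be arbitrarily small.*

If this strategic form is played with simultaneous moves, the side game has no effect on incentives in $G$. The labels chosen under fictitious play then follow ordinary fictitious play of $G$.

EXAMPLE 4.1. *Matching pennies* is regular, with $M=A$. Under ordinary fictitious play the marginal frequencies converge to equilibrium (Robinson, 1951). By Proposition 4.2, every distribution on the four profiles is approximately the almost sure outcome in some copy. In one copy, player 1 loses 99 percent of the time.

EXAMPLE 4.2. In *Shapley's game*, strategies are integers modulo 3. Player 1 receives one if $a^1=a^2$, player 2 receives one if $a^2=a^1+1$, and other payoffs are zero. Ordinary fictitious play can cycle far from equilibrium (Shapley, 1964). The game is regular with $M=A$. So in some copy the joint frequencies almost surely end up near the Nash distribution, from all initial weights.

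## 5. NECESSITY

Fix a copy and a nonempty $B\subseteq A^i$. A *$B$-action* is an action taken by some plan with label in $B$, at an information set that this plan does not itself preclude.

LEMMA 5.1. *Let $G$ be regular and $\varepsilon$ sufficiently small. In any $\varepsilon$-copy, a plan that takes a $B$-action wherever one is available has its label in $B$.*

*Proof.* Take two plans of player $i$, neither of which precludes $h$. Exchange their choices at $h$ and at the information sets of $i$ that follow $h$. By perfect recall, each terminal node is allowed by as many of the two new plans as of the two old ones. Hence the two pairs have the same payoff sums, for every player and against all opposing plans.

The corresponding sums of the vectors $w$ therefore differ by at most $4\varepsilon$ in each coordinate. For small $\varepsilon$, (G2) implies that the exchange preserves the pair of labels. It also implies that payoff-equivalent plans have the same label.

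Now let $s$ be as in the statement. List the information sets that $s$ does not preclude, predecessors first. Suppose $s'$ has label in $B$ and agrees with $s$ at the sets listed before $h$. Then $s'$ does not preclude $h$, so a $B$-action is available there. Thus $s(h)$ is a $B$-action, with some witness $s''$. Exchanging the continuations of $s'$ and $s''$ at $h$ gives a plan with label in $B$ that agrees with $s$ at $h$ as well. At the end of the list we have such a plan that is payoff-equivalent to $s$. ■

It follows that for every behavior strategy $\pi^i$,

$$\Pr(\text{label}\notin B)\le\sum_{h\text{ having a }B\text{-action}}\pi^i(h,\text{other actions}).\tag{5.1}$$

Also, by compactness, there is $\varepsilon_0>0$ such that for all $E$, $a$, and mixed profiles $\sigma$,

$$\begin{gathered}\sigma^i(E^i)\ge1-\varepsilon_0\ \text{ and }\ a^i\text{ is an }\varepsilon_0\text{-best reply to }\sigma^{-i}\ \text{ for all }i\\ \Longrightarrow\quad a\in P(E).\end{gathered}\tag{5.2}$$

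In the rest of this section, $\varepsilon\le\varepsilon_0/3$ is small enough for Lemma 5.1.

*Proof that (c) implies (a) in Proposition 4.1.* We adapt the induction of Milgrom and Roberts (1991). By Markov's inequality and the martingale strong law, almost surely plans are $\varepsilon/2$-optimal against beliefs on all but $o(t)$ dates. Consider such a path on which every information set is frequent. On all but $o(t)$ dates, plans are $\varepsilon$-optimal against $\tilde\pi_t$, so labels are $3\varepsilon$-best replies to $\tilde\sigma_t$.

Suppose labels lie in $R_n$ on all but $o(t)$ dates. Then player $i$ takes actions other than $R^i_n$-actions only $o(t)$ times. Since every information set is frequent, (5.1) gives $\tilde\sigma^i_t(R^i_n)\to1$. By (5.2), labels lie in $P(R_n)\subseteq R_{n+1}$ on all but $o(t)$ dates.

Induction gives $\nu_t(P(R))\to1$. So (c) implies $\nu(P(R))\ge1-\varepsilon$ for all small $\varepsilon$. ■

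*Proof that (b) implies (a) in Proposition 4.2.* Let $E$ be curb. Give all players the same initial weights, very large on each player $i$'s $E^i$-actions and equal to one elsewhere. As long as labels have stayed in $E$, only these actions have been observed. Then (5.1) and (5.2), applied to the common forecast, put the next label profile in $P(E)\subseteq E$.

So play stays in $P(E)$ forever, and (b) implies $\nu(P(E))=1$. This holds for every curb set. The curb sets therefore have a nonempty intersection, which is the unique minimal curb set $M$, and $\nu(P(M))=1$. ■

## 6. A CLOCK

Fix an irrational $\xi\in(0,1/4)$ and $\delta>0$. Our stage games contain four information sets $h_1,\dots,h_4$, at which *bits* $b_j\in\{0,1\}$ are chosen. Player 1 owns $h_1,h_3$ and player 2 owns $h_2,h_4$. This section uses only two of their properties.

(C1) Nature alone determines whether $h_j$ is reached, which happens with probability $\lambda_j>0$. For each $j$, with positive probability exactly $h_{j-1}$ and $h_j$ among the four are reached (indices modulo 4).

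(C2) A bit can be chosen independently of the rest of the plan. It affects its owner's expected payoff only through an additive term. This term is $\delta b_j(b_{j-1}-\xi)$ for $j=2,3,4$, and $\delta b_1(\xi-b_4)$ for $j=1$.

Write $p_j(t)=\tilde\pi_t(h_j,1)$.

### 6.1. *Ideal Paths*

An *ideal path* is a Lipschitz function $g(\tau)\in\mathbb R^4$, defined on an interval starting at $\tau=1$, such that almost everywhere

$$g_j'=b_j-\xi,\qquad b_j\in[0,1],\qquad b_j=\begin{cases}1&\text{if }g_{j-1}>0,\\0&\text{if }g_{j-1}<0.\end{cases}$$

Here and below, $g_0$ means $-g_4$. The *frequencies* of the path are $q_j(\tau)=\xi+g_j(\tau)/\tau$.

A vector $g$ with no zero coordinate has a *token* at $j\in\{1,\dots,4\}$ if $g_{j-1}g_j<0$. It has either one or three tokens. Let $\Omega$ be the closure of the set of one-token vectors, with the origin removed.

LEMMA 6.1. *From each point of $\Omega$ there is a unique ideal path. One of them has frequencies $p^*(\tau)\in(0,1)^4$ with $p^*(C\tau)=p^*(\tau)$, for some $C\ge((1-\xi)/\xi)^3$. Moreover:*

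(i) *Each of the maps $(p_1^*,p_3^*)$ and $(p_2^*,p_4^*)$ on $[1,C)$ has only finitely many arguments whose value is also taken at another argument.*

(ii) *For every $\alpha\in(0,1)$ there is a compact neighborhood $V$ of $p^*(1)$ with this property. Every ideal path with $q(1)\in V$ has a time $\tau'$ such that $|\tau'-C|<\alpha$, $q(\tau')\in\operatorname{int}V$, and $|q-p^*|<\alpha$ on $[1,\tau']$.*

(iii) *The frequencies of every ideal path starting in $\Omega$ come arbitrarily close to $p^*(1)$.*

The proof is in the Appendix.

### 6.2. *Actual Paths*

DEFINITION. The dates $[T,HT]$ form a *$\theta$-typical stretch* if $T\ge1/\theta$ and:

(T1) $|\kappa_t(h_j)-\lambda_jt|\le\theta T$ for every $j$ and every $t$ in the stretch;

(T2) $\sum_z\big|\sum_{T\le t'<t}(\mathbf 1[z_{t'}=z]-\Pr(z\mid s_{t'}))\big|\le\theta T$ for every $t$ in the stretch, where $\Pr(\cdot\mid s)$ is the outcome distribution when $s$ is carried out;

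(T3) on all but $\theta T$ of its dates, every player's plan is $\theta$-optimal against $\tilde\pi_t$.

The dates $[T,T')$ form an *$\alpha$-lap* if $|T'/T-C|\le\alpha$ and $|p(t)-p^*(t/T)|\le\alpha$ throughout.

LEMMA 6.2. (a) *Fix $H$, and let $[T_m,HT_m]$ be $\theta_m$-typical with $\theta_m\to0$. Along a subsequence, $\tau\mapsto p(\lfloor\tau T_m\rfloor)$ converges uniformly on $[1,H]$ to the frequencies of an ideal path.*

(b) *Given $\alpha$ and $V$ as in Lemma 6.1(ii), the following holds for small $\theta$. If $p(T)\in V$ and $[T,2CT]$ is $\theta$-typical, there is an $\alpha$-lap $[T,T')$ with $p(T')\in V$.*

*Proof.* At $t=\lfloor\tau T_m\rfloor$, set

$$g^m_j(\tau)=\frac{\kappa_t(h_j,1)-\xi\kappa_t(h_j)}{\lambda_jT_m}.$$

By (C1) and (T2), its increments equal $T_m^{-1}\sum(b_j-\xi)$, summed over the intervening dates, up to a uniformly vanishing error. So a subsequence converges uniformly to a Lipschitz $g$ with $g_j'\in[-\xi,1-\xi]$. By (T1), $p_j(t)-\xi-g^m_j(\tau)/\tau\to0$ uniformly.

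On a compact interval where $g_{j-1}\ne0$, (C2) and (T3) force the prescribed bit on all but $o(T_m)$ dates. This proves (a).

If (b) failed along a sequence $\theta_m\to0$, the limit supplied by (a) would contradict Lemma 6.1(ii). ■

Under fictitious play the clock also starts by itself. The following is proved in the Appendix.

LEMMA 6.3. *Under fictitious play, almost surely every limit point of $(p_j(t)-\xi)_{j=1}^4$ belongs to $\Omega$.*

## 7. CONSTRUCTION OF THE COPY

Fix a regular $G$, a product set $F$ with $\beta(F)=F$, a target $\nu\in\Delta(P(F))$, and $\varepsilon\in(0,1)$. We construct an $\varepsilon$-copy that $3\varepsilon$-realizes $\nu$ in the required senses. This suffices because $\varepsilon$ is arbitrary.

### 7.1. *The Timetable*

By (G1) there is a finite set $\mathcal S$ of mixed profiles with two properties. Each $\sigma\in\mathcal S$ has a unique best-reply profile $a(\sigma)$. For every $E$, each element of $P(E)$ equals $a(\sigma)$ for some $\sigma\in\mathcal S\cap\Sigma(E)$.

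Choose $\gamma>0$ so that, whenever each component of $\sigma'$ is within $\gamma$ of the corresponding component of $\sigma\in\mathcal S$, every $a^i(\sigma)$ is the only $\gamma$-best reply to $\sigma'$.

Let $\sigma_1,\dots,\sigma_N$ consist of $L=\sum_i|A^i|$ successive *runs* through $\mathcal S$. For each $a\in P(F)$, select an index $n(a)$ in the last run with $\sigma_{n(a)}\in\Sigma(F)$ and $a(\sigma_{n(a)})=a$.

Put $K=\lceil\log C/\log(1+\varepsilon)\rceil$ and $\Lambda=K^2$. As $\xi\to0$ we have $C\to\infty$, so we can fix $\xi$ with

$$K\ge3,\qquad 4/K<\gamma,\qquad C\ge4K\Lambda^{N+1}.\tag{7.1}$$

Divide $[1,C)$ into *blocks* $[C^{(k-1)/K},C^{k/K})$, $k=1,\dots,K$, and divide each block into intervals called *steps*. Block $k$ consists of rounds $n=1,\dots,N$, followed by one *erase step*. Each round consists of, in order:

- one *show step* for each $a\in A$;
- a *store step* aimed at $k$;
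- a *store step* aimed at $k+1$ (modulo $K$).

A fraction $\varepsilon$ of the block's length is shared equally among its steps. For each $a\in P(F)$, a further fraction $(1-\varepsilon)\nu(a)$ goes to the first store step of round $n(a)$. Write $|e|$ for the length of step $e$.

### 7.2. *Information Sets*

Let $X\subset[1,C)$ be a finite set of *tags* that meets every step. Its fineness is chosen later.

Each player $i$ has a *ladder* of information sets, called *rungs* $1,\dots,K$. At rung $k$ he either climbs, or exits to one of the *boxes* $(k,r)$, $r\in A^i$. Climbing from rung $K$ leads to a *top box*. Each box is an information set, at which he chooses a pair $(r,x)\in A^i\times X$. Every pair is available in exactly one box:

| Step containing $x$ | Box offering $(r,x)$ |
|---|---|
| show step for $a$ in block $k$ | $(k,a^i)$ |
| store step aimed at $k$ | $(k,r)$ |
| erase step | top box |

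So a route through the ladder is simply a choice of any pair $(r^i,x^i)$. The label of the plan is $r^i$.

Besides their ladders and clock sets, players 1 and 2 each have an information set called a *gate*, at which they choose a tag $y^i\in X$.

The *monitor* of player 1 is player 2, and the monitor of everyone else is player 1. Let $J(i)$ be the two clock indices owned by $i$'s monitor.

### 7.3. *Nature and Payoffs*

Nature selects one of the following *scenes*. A player who moves knows only which of his information sets has been reached. Payoffs not mentioned are zero. Each listed payoff is divided by the probability of its scene, so that it enters expected payoffs as written.

(1) *Main scene*, with probability $\phi$. Everyone goes through his ladder and box. Player $i$ receives $u^i(r^1,\dots,r^I)$.

(2) *Reading scenes*, each with probability $\phi$. For every $i$ and $j\in J(i)$, there is a scene in which $h_j$ is played and $i$ goes through his ladder and box. He receives $-\delta(b_j-p_j^*(x^i))^2$. For $i=1,2$ there is a second such scene, in which he moves at his gate instead and receives $-\delta(b_j-p_j^*(y^i))^2$.

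(3) *Sampling scenes*, one for each player $i$ and step $e$, with probability $m(e)/|e|$. The monitor of $i$ moves at his gate. If the gate tag is outside $e$, the game ends. Otherwise $i$ enters his ladder. If $e$ is a store step, he continues through his box. If $e$ is a show or erase step of block $k$, the game ends as soon as he exits or has moved at rung $k$, so no box is played.

(4) *Link scenes*, one for each $j$, sharing the remaining probability equally. The sets $h_{j-1}$ and $h_j$ are played, and the owner of $h_j$ receives the term in (C2).

The masses are

$$m(e)=\begin{cases}\mu\Lambda^n\prod_i\sigma^i_n(a^i)&\text{for the show step for }a\text{ in round }n,\\ \mu\Lambda^{N+1}&\text{for an erase step},\\ \mu'&\text{for a store step}.\end{cases}$$

Scenes of probability zero are omitted. Choose positive $\mu$, $\mu'$, and $\phi$, in that order, so that scenes (1)–(3) have total probability below one and, with $\omega=\mu'/(4C|A|)$,

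$$2KN\mu'\le\mu/4,\qquad \mu'/|e|\le\mu/4\ \text{ for all }e,\qquad 8C\phi\le\omega/\Lambda.\tag{7.2}$$

In each scene, a player who moves either makes a single move at a gate or clock set, or goes up his ladder from the bottom. So recall is perfect.

Conditions (C1) and (C2) hold. Expected payoffs differ from $u^i(r)$ by at most $6\delta$, so any $\delta\le\varepsilon/6$ gives an $\varepsilon$-copy. Each player's payoff is additively separable in his label, tag, gate tag, and bits. Hence every component of a $\theta$-optimal plan is $\theta$-optimal for its own term.

### 7.4. *What Happens in a Lap*

Consider an $\alpha$-lap $[T,T')$ such that $[T,2CT]$ is $\theta$-typical. Call one of its dates $t$ *on time* if $t/T<C$, all tags and gate tags lie in the step containing $t/T$, and all labels are $\gamma$-best replies to $\tilde\sigma_t$.

LEMMA 7.1. *Let $\rho>0$. If $X$ is sufficiently fine and $\alpha,\theta\le\rho$ are sufficiently small, all but $\rho T$ dates of the lap are on time.*

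*Proof.* Write $J=J(i)$. Against $\tilde\pi_t$, the payoff from a tag or gate tag $x$ is a constant minus $\delta|p_J(t)-p^*_J(x)|^2$.

Remove from $[1,C]$ open intervals of total length at most $\rho/2$ around the step endpoints and the exceptional arguments of Lemma 6.1(i). By compactness there is $d>0$ such that $|p_J^*(\tau)-p_J^*(x)|\ge d$ whenever $\tau$ remains and $x$ is in a different step.

Take $X$ so fine that every point of the curve is within $d/4$ of $p^*_J(X)$. Take $\alpha\le d/8$ and $\theta\le\min\{\gamma,\delta d^2/16\}$. Then a $\theta$-optimal tag satisfies $|p^*_J(t/T)-p^*_J(x)|\le3d/4$. So it lies in the correct step whenever $t/T$ remains. The other dates, and those excepted in (T3), number at most $(\rho/2+\alpha+\theta)T+O(1)$. This is at most $\rho T$ for small $\alpha$ and $\theta$, since $T\ge1/\theta$. ■

A player's *load* is the number of visits so far to his first rung. A *misfile* is a play in which he chose a label other than $r$ in a box $(k,r)$. Date $T$ is *clean* if every player has load at most $\mu T$ and at most $4\phi T$ misfiles.

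During a lap starting at $T$, a product set $E$ is *in stock at rung $k$* if, for each $i$ and $r\in E^i$, label $r$ has been chosen in $i$'s box $(k,r)$ at least $\omega T$ times since date 1.

LEMMA 7.2. *There is $c>0$ such that, for sufficiently small $\rho$, every lap as in Lemma 7.1 has these properties.*

(i) *Every information set is reached at least $cT'$ times.*

(ii) *Each player's load grows by at most $\frac34\mu(T'-T)$, and his misfiles by at most $\frac72\phi(T'-T)$.*

(iii) *Suppose $T$ is clean. Suppose also that either $F$ is in stock at rung 1 at date $T$, or $F$ lies in every curb set. Then, in every block and for every $a\in P(F)$, the label profile is $a$ at all on-time dates in the store steps of round $n(a)$. Moreover, $F$ is in stock at rung 1 for a lap starting at $T'$.*

*Proof.* By (T2), counts of events can be computed by summing their probabilities over on-time dates, with error $O(\rho T)$. The implied constants throughout depend only on quantities fixed before $\rho$ and $X$.

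Step $e$ has $|e|T+O(\rho T)$ on-time dates. On such a date, player $i$ enters his ladder only in the sampling scene for $(i,e)$ and in three *light* scenes, namely the main scene and two reading scenes. The sampling scene thus contributes $m(e)T+O(\rho T)$ entries. By (7.2), store and light scenes together contribute at most $\mu T/2+O(\rho T)$ entries over the whole lap.

(i) Each rung or box lies on the prescribed route during some step, and is then reached with probability at least $\phi$. Gates and clock sets are always reached with at least this probability. Since $T'\le2CT$, we may take $c=\phi\min_e|e|/(4C)$.

(ii) The show and erase masses sum to at most $2K\mu\Lambda^{N+1}\le\mu C/2$. So the load grows by at most $\mu(C+1)T/2+O(\rho T)$. Since $T'-T\ge(C-2)T$ and $C>8$, the first bound follows.

At on-time dates a sampling scene reaches a box only during a store step, when the box matches the label. So misfiles grow by at most $3\phi(T'-T)+O(\rho T)$.

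(iii) We first prove the following claim.

> Suppose the support of $\sigma_n$ is in stock at rung $k$ when round $n$ of block $k$ begins. Then labels equal $a(\sigma_n)$ at all on-time dates of that round's store steps.

Take such a date $t$ and a player $i$. The show steps of this round have produced $\mu\Lambda^n\sigma_n^i(r)T+O(\rho T)$ exits from rung $k$ to each box $(k,r)$. Show and erase scenes of earlier blocks stop below rung $k$. Hence the other visits to rung $k$ come from dates before $T$, from store and light scenes, and from earlier rounds of this block. They number at most

$$\Big(\tfrac32+\sum_{1\le n'<n}\Lambda^{n'}\Big)\mu T+O(\rho T)\le2\mu\Lambda^{n-1}T.$$

So the empirical choice at rung $k$ is within $3/\Lambda$ of exiting according to $\sigma_n^i$.

Now consider a rung $l<k$. The same count bounds its exits by $2\mu\Lambda^NT$, because its erase step and all later show and erase steps prescribe climbing there. Its erase step alone produced $\mu\Lambda^{N+1}T+O(\rho T)$ climbs. So its empirical exit probability is at most $3/\Lambda$.

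Finally, by cleanliness and (ii), misfiles number at most $4\phi T'\le\omega T/\Lambda$. So a stocked box $(k,r)$ gives label $r$ with empirical probability at least $1-1/\Lambda$.

Adding the errors,

$$\|\tilde\sigma^i_t-\sigma^i_n\|\le(3K+1)/\Lambda\le4/K<\gamma.$$

The claim follows from the choice of $\gamma$.

When the claim applies, each of the two store steps records $a^i(\sigma_n)$ in its matching box $\mu'T+O(\rho T)\ge2C\omega T$ times. Thus $a(\sigma_n)$ is put in stock at rungs $k$ and $k+1$, for this lap and the next.

Suppose $F$ is in stock at rung $k$ before the last run of block $k$. Then the claim applies to every round $n(a)$. Since $\beta(F)=F$, these rounds put all of $F$ in stock at rung $k+1$. By induction on $k$, this proves (iii) when $F$ is initially in stock at rung 1.

Suppose instead that $F$ lies in every curb set, and consider any block $k$. Whatever labels are used in its first store step, each player records some label in its matching box at least $\mu'T/|A^i|-O(\rho T)\ge\omega T$ times. So some singleton $E_1$ is in stock at rung $k$ after the first run.

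Define $E^i_{m+1}=E^i_m\cup\beta(E_m)^i$. By the claim and the choice of $\mathcal S$, the set $E_m$ is in stock after run $m$. The sum $\sum_i|E_m^i|$ starts at $I\ge2$ and increases until $E_m$ is curb. So $E_{L-1}$ is curb and contains $F$. Hence $F$ is in stock before the last run, as required. ■

## 8. SUFFICIENCY

Suppose that from some date on, time is divided into consecutive laps to which Lemma 7.2(iii) applies. By part (i), every information set is frequent.

The last block boundary before a date $t$ is at least $t/(1+\varepsilon)$. In each completed block, round $n(a)$ devotes at least a fraction $(1-\varepsilon)\nu(a)$ of the block to $a$. The errors are $O(\rho T)$ per lap, and the starting dates grow geometrically. Therefore

$$\liminf_t\nu_t(a)\ge\frac{1-\varepsilon}{1+\varepsilon}\,\nu(a)-O(\rho)\qquad\text{for all }a.$$

For small $\rho$, play thus $3\varepsilon$-realizes $\nu$.

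Fix such a $\rho$, small enough for Lemma 7.2. Then fix $X$, $\alpha$, $V$, and $\theta$ so that Lemmas 6.2(b) and 7.1 apply. It remains to produce the laps.

### 8.1. *Proof of Proposition 4.2*

Assume (a), take $F=M$, and consider any fictitious play. We claim that almost surely, for every $H$ and $\theta'>0$, all sufficiently late stretches $[T,HT]$ are $\theta'$-typical.

The martingale strong law gives (T1) and (T2). For (T3), it suffices that payoffs against the forecasts and against $\tilde\pi_t$ differ by $o(1)$. The two agree asymptotically at sets visited infinitely often, which include the clock sets and the first rungs.

A ladder set is reached with probability at least $\phi$ whenever its owner's plan leads to it. So, almost surely, if it is visited only finitely often, the action leading to it is taken only finitely often. Apply this to the first finitely visited set on any route. Its predecessor is visited infinitely often, so both the forecast and $\tilde\pi_t$ give vanishing probability to entering it. This proves the claim.

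Now choose dates $T_m\to\infty$ along which $p(T_m)$ converges. By Lemmas 6.3 and 6.1(iii), the ideal path with these initial frequencies enters $\operatorname{int}V$. By Lemma 6.2(a), $p(t)\in V$ at arbitrarily late dates. Lemma 6.2(b) then gives an infinite sequence of consecutive laps.

By Lemma 7.2(ii), their starting dates are eventually clean. Since $M$ lies in every curb set, Lemma 7.2(iii) applies from then on. This proves (b). The converse was proved in Section 5. ■

### 8.2. *Proof of Proposition 4.1*

Assume (a), take $F=R$, and fix a conforming model. Call date $T$ *ready* if it is clean, $p(T)\in V$, $F$ is in stock at rung 1, and $\kappa_T(h)\ge cT$ for all $h$.

*Ready histories exist.* Let the bits have means $p^*(1)$, let labels be uniform, and put all tags and gate tags in one store step $e$ aimed at rung 1. Under this profile the load accumulates at rate $3\phi+\mu'/|e|<\mu$. There are no misfiles, and each box at rung 1 is filled at rate at least $4\omega$.

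Let $\chi$ be the outcome distribution of a sufficiently close completely mixed profile. Reduce $c$ so that $\chi$ reaches every information set with probability above $c$. Any long history whose terminal frequencies are close to $\chi$ then ends at a ready date.

*Beliefs can be made accurate.* The convergence of beliefs in a conforming model need not be uniform across histories, so an argument is required. Call beliefs *accurate* at $t$ if every plan's payoff against them is within $\theta/4$ of its payoff against $\tilde\pi_t$. Consider this property of a history ending just before date $T$:

(∗) Along every continuation, beliefs are accurate at $t\ge T$ provided that $\kappa_{t'}(h)\ge ct'/(2C)$ for all $h$ and all $t'\in[T,t]$.

We claim that every finite history has extensions satisfying (∗) that are arbitrarily long and have frequencies arbitrarily close to $\chi$.

Otherwise, all sufficiently long extensions with sufficiently close frequencies violate (∗). Alternate two operations. First append terminal nodes in the proportions $\chi$, with bounded rounding error, until such an extension is obtained. Then append a continuation witnessing the violation. The resulting infinite history has $\kappa_t(h)\ge ct/(2C)-O(1)$ for all $h$, yet beliefs are inaccurate infinitely often. This contradicts conformity.

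*Laps persist.* Start after such an extension, at date $T_1$. Consider the following indicators, each centered at its conditional mean:

- that $h_j$ is reached;
- that nature's draw and the plans would produce $z$, conditioning also on the plans;
- that player $i$'s plan is not $\theta/2$-optimal against his beliefs.

The last has conditional mean at most $2\varepsilon_t/\theta$. Fix $\theta'>0$. By the Azuma–Hoeffding inequality and a union bound, all the centered sums from $T_1$ to $t$ are at most $\theta't$ in absolute value, for all $t\ge T_1$, with probability tending to one as $T_1\to\infty$. Experiments alter only $o(t)$ outcomes.

Take $\theta'$ small, $T_1$ large, and the initial frequencies close to $\chi$. Then, with probability at least $1-\varepsilon$, every stretch $[T,2CT]$ with $T\ge T_1$ on which beliefs are accurate is $\theta$-typical.

On this event, suppose $T_m$ is ready and the inequalities in (∗) have held up to $T_m$. Since counts never fall, they hold up to $2CT_m$. So beliefs are accurate on that stretch, and it is typical. Lemma 6.2(b) gives a lap $[T_m,T_{m+1})$, and Lemma 7.2 shows that $T_{m+1}$ is ready. Induction proves (b).

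To get (c) from (b), use fictitious play modified by uniform trembles of probability $1/t$ at each information set. This model is conforming and gives every finite history positive probability. That (c) implies (a) was proved in Section 5. ■

### 8.3. *Proof of Proposition 4.3*

Choose finite $\varepsilon/2$-nets of $\Delta(P(R))$ and, when $M$ exists, of $\Delta(P(M))$. Carry out the construction for each of these targets with accuracy $\varepsilon/2$.

The choice of $\xi$ does not depend on $F$ or the target. One sufficiently fine $X$ serves all the finitely many timetables. The reduced plans are then the same in every copy, namely a label, a tag and, for players 1 and 2, a gate tag and two bits.

By Section 7.3, expected payoffs are $u^i$ plus $\delta$ times a function of tags, gate tags, and bits. This function depends only on $\xi$ and $X$. Finally, reducing $\delta$ affects only the choice of $\theta$, which is not part of the game. ■

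## 9. CONCLUDING REMARKS

### 9.1. *On Invariance*

For a regular game, Proposition 4.1 leaves a single long-run prediction exactly when there is a single rationalizable profile. In every other regular game, trees with exactly the same reduced strategic form, arbitrarily close to the given game, can sustain each of the distributions on $P(R)$ to any given accuracy. This does not depend on missing data, since every information set is frequent.

There is no conflict with the instability results of Fudenberg and Kreps. Their results concern behavior that remains near one profile at all late dates. Here behavior keeps changing, even when a single label profile is used almost all of the time.

### 9.2. *The Scope of the Results*

The trees are large and are built for the purpose. The scenes that carry the payoffs of $G$ are rare and have correspondingly large stakes, so a copy is close to $G$ in expected payoffs only. The side game is general-sum even when $G$ is zero-sum. The results therefore identify what follows from the strategic form alone. They do not describe a typical tree.

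Proposition 4.2 cannot be extended to all conforming models. By Proposition 7.2 of Fudenberg and Kreps, every equilibrium of a copy is approached with positive probability in some conforming model.

When there are several minimal curb sets, Section 5 shows that each can trap fictitious play in every sufficiently close copy. We have not determined whether one tree can lead almost surely to a prescribed distribution in whichever of these sets is reached.

## APPENDIX: Proofs of Lemmas 6.1 and 6.3

*Proof of Lemma 6.1.* The one-token orthants and their bits are listed below. The last column is used in the next proof.

| Phase | Signs of $g$ | $b$ | Drift of $W$ |
|---|---|---|---|
| 1 | $----$ | 1000 | $3\xi$ |
| 2 | $+---$ | 1100 | $2\xi$ |
| 3 | $++--$ | 1110 | $1$ |
| 4 | $+++-$ | 1111 | $2-2\xi$ |
| 5 | $++++$ | 0111 | $3-4\xi$ |
| 6 | $-+++$ | 0011 | $2-3\xi$ |
| 7 | $--++$ | 0001 | $1-\xi$ |
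| 8 | $---+$ | 0000 | $\xi$ |

In each phase only the coordinate holding the token moves toward zero. It crosses in finite time with unchanged velocity, and the next phase begins.

At a boundary point of $\Omega$, each zero coordinate immediately takes the sign of its predecessor, as one sees by starting from a nonzero coordinate. This way of filling in the zeros minimizes the number of tokens, so it gives one token. Paths from $\Omega$ therefore exist, are unique, and cycle through the eight phases.

Let $\ell_n$ be the length of phase $n$, and put $Q=(1-\xi)/\xi$. The coordinate that returns to zero in a phase has moved away from zero during the preceding three. Hence

$$\ell_n=Q^{\mp1}(\ell_{n-1}+\ell_{n-2}+\ell_{n-3}),$$

with exponent $-1$ in phases 1–4 and $+1$ in phases 5–8. At the start of phase 1,

$$g=-\xi\,(\ell_{-2}+\ell_{-1}+\ell_0,\ \ \ell_{-1}+\ell_0,\ \ \ell_0,\ \ 0),$$

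so $\ell=(\ell_{-2},\ell_{-1},\ell_0)$ gives linear coordinates on this section.

One circuit maps $\ell$ to $B\ell$ and takes time $\psi\cdot\ell$, where the matrix $B$ and the vector $\psi$ are strictly positive. We have $\ell_3\ge\ell_0/Q$, so $\ell_5\ge\ell_0$ and $\ell_8\ge Q^3\ell_0$. Thus the Perron root $C$ of $B$ is at least $Q^3$.

In the coordinates $v=\ell/\tau$, the return map on frequencies is

$$v\longmapsto\frac{Bv}{1+\psi\cdot v}.$$

Its positive fixed point is the Perron vector $v^*$ with $\psi\cdot v^*=C-1$. This gives a path with $g(C\tau)=Cg(\tau)$. Extending it backward by scaling, we get $p_j^*(\tau)=\tau^{-1}\int_0^\tau b_j\in(0,1)$.

The $m$th iterate of a positive $v$ is $B^mv/(1+\psi\cdot\sum_{n<m}B^nv)$. It tends to $v^*$ by the Perron–Frobenius theorem. This proves (iii).

The derivative of the return map at $v^*$ is $(B-v^*\psi^{\mathsf T})/C$. Its eigenvalues are $1/C$ and the non-Perron eigenvalues of $B$ divided by $C$. So the map is a local contraction in a suitable norm.

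Take a small closed ball in the section, which is mapped into its relative interior. Thicken it by a much smaller amount in the fourth coordinate to obtain $V$. Near the periodic path all crossings are transversal, so paths and crossing times depend continuously on the starting point. This proves (ii).

For (i), note that $dp^*/d\tau=(b-p^*)/\tau$. Each of the two projections consists of four segments inside the unit square, traversed monotonically and directed at the four different corners. Two segments can be collinear only if they lie on a diagonal.

The segment directed at $(1,0)$ contains a point whose first coordinate is $\xi$ and whose second is smaller. So it is not on the diagonal through $(1,0)$. The segment directed at $(1,1)$ contains a point whose second coordinate is $\xi$ and whose first is larger. So it is not on the other diagonal. Any two segments therefore share at most one point. ■

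*Proof of Lemma 6.3.* Let $w_j(0),w_j(1)$ be the initial weights at $h_j$ used by the owner of the next clock set. Put

$$Y_j(t)=\frac{(1-\xi)[\kappa_t(h_j,1)+w_j(1)]-\xi[\kappa_t(h_j,0)+w_j(0)]}{\lambda_j},\qquad Y_0=-Y_4.$$

Then $b_j=1$ if $Y_{j-1}>0$, and $b_j=0$ if $Y_{j-1}<0$. A visit to $h_j$ changes $Y_j$ by $(b_j-\xi)/\lambda_j$, so the expected increment is $b_j-\xi$. Almost surely $Y_j(t)/t-(p_j(t)-\xi)\to0$.

Since $\xi$ is irrational, $Y_j$ vanishes for at most one pair of counts. So almost surely no coordinate is zero after some date, and we work after that date.

A coordinate changes sign, or *flips*, only if it holds a token. The token then moves to the next index, and two tokens at the same index cancel. Thus the number of tokens never increases.

*Three tokens cannot persist.* Suppose they do. The sequence $Y_0,\dots,Y_4$ has three sign changes, so $Y_{j-1}>0>Y_j$ for some $j$. The expected increments of the negative coordinates therefore sum to at least $(1-\xi)-3\xi>0$.

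On dates without a flip, the increment of $\sum_j\max(-Y_j,0)$ is minus the sum of those increments. On other dates the discrepancy is bounded. The martingale strong law gives

$$0\le\sum_j\max(-Y_j(t),0)\le-(1-4\xi)t+o(t)+O(\text{number of flip dates before }t).$$

So flip dates have positive lower density.

Call the index without a token the *gap*. If no tokens cancel, the coordinates that flip on a given date form a run immediately before the gap, and the gap moves to the start of that run. Hence every coordinate flips within any four consecutive flip dates. By positive density, infinitely many windows of some fixed length contain four flip dates. Since increments are bounded, $Y$ returns infinitely often to a bounded set.

At each such return, choose $j$ with tokens at both $j$ and $j+1$. Suppose that, among the clock sets, nature now selects only $h_{j-1}$ and $h_j$ for sufficiently many consecutive dates. Then $Y_{j+1}$ stays fixed, while $Y_j$ moves toward zero until a flip occurs. If $Y_j$ flips, its token cancels the one at $j+1$. If only $Y_{j-1}$ flips, its token cancels the one at $j$.

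The number of dates required is bounded, so by (C1) this event has conditional probability bounded away from zero. By the conditional Borel–Cantelli lemma it occurs infinitely often, a contradiction. Almost surely, then, there is eventually exactly one token.

*The amplitude grows linearly.* Consider the convex function

$$W(Y)=\max(Y_1,0)+|Y_2|+|Y_3|+|Y_4|.$$

The last column of the table gives $\sum_j(b_j-\xi)\,\partial W/\partial Y_j$ in each phase. It is always at least $\xi$. Convexity and the martingale strong law yield $\liminf_tW(Y(t))/t\ge\xi$.

Every limit point of $Y(t)/t$ is therefore nonzero and lies in the closure of the one-token orthants. That is, it belongs to $\Omega$. ■
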